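# A Decomposition Theorem for Metric Perfect Matching, and Estimating Metric TSP Within 3/2 + ε from Subquadratically Many Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary metric on $n$ points that is accessed through distance queries. We show that for every $\varepsilon>0$ there is a $\delta>0$ such that a randomized algorithm with $O(n^{2-\delta})$ queries estimates the cost of a minimum cost perfect matching, with additive error at most $\varepsilon$ times the cost of a minimum spanning tree. The main step is an approximate decomposition of the problem into maximum weight matching problems whose weights are integers bounded in terms of $\varepsilon$ alone. We then show that $O(n^{2-\delta})$ queries also suffice to estimate the length of a shortest traveling salesman tour within a factor of $3/2+\varepsilon$. This answers the question of Chen, Kannan, and Khanna whether $o(n^2)$ queries can achieve a factor below 2 in general metrics. Our bounds concern queries; the running time is polynomial for fixed $\varepsilon$.

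## 1. Introduction

Let $V$ be a set of $n$ points with a metric $d$. An algorithm knows $V$ and may ask for one distance at a time. For a set $T\subseteq V$ of even size, let $\mathrm{pm}(T)$ be the minimum cost of a perfect matching of $T$. Let $\mathrm{mst}$ and $\mathrm{tsp}$ be the minimum costs of a spanning tree and of a tour of $V$. Constructing a constant-factor approximation to any of these objects takes $\Omega(n^2)$ queries (Indyk [17]). Our aim is to estimate their costs.

Spanning trees are well understood. Their cost decomposes into component counts of unweighted threshold graphs, and Czumaj and Sohler [12] used this to estimate $\mathrm{mst}$ within $1+\varepsilon$ from $\tilde O(n)$ queries. This determines $\mathrm{tsp}$ within $2+\varepsilon$. The classical way to improve on the factor 2 is to add a minimum cost perfect matching of the odd vertices of the tree (Christofides [11], Serdyukov [23]).

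Matchings have a decomposition theorem of their own. A maximum weight matching problem with weights in $\{1,\dots,W\}$ splits into $W$ unweighted problems. Kao et al. [18] proved this for bipartite graphs, and Huang and Kavitha [16] for general graphs; see also Pettie [21]. Huang and Kavitha stress that their guarantees do not carry over to perfect matchings. The difficulty is visible even on a line. There the optimal perfect matching uses every second gap, and one new point at each end changes all of it. In general the problem has no single length scale, and rounding does not produce a bounded $W$.

In this paper we prove an approximate decomposition theorem for perfect matchings in a metric. One part of the space can be learned with few queries. The contribution of the rest is, up to an error of $O(\varepsilon)\cdot\mathrm{mst}$,
$$\sum_{v\in V}\varphi(v)\;-\;\sum_j \mu_j\,\mathrm{mwm}(G'_j).$$
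Here $\mathrm{mwm}$ is the maximum weight of a matching, and the $\mu_j$ are scale factors. The $O(\log n)$ graphs $G'_j$ have weights in $\{1,\dots,W\}$, where $W$ depends only on $\varepsilon$. Both $\varphi$ and these graphs can be inspected at any point without reading much of the metric (Theorem 1).

We deduce that $\mathrm{pm}(T)$ can be estimated within $\pm\varepsilon\cdot\mathrm{mst}$ from $O(n^{2-\delta})$ queries, with $\delta=\delta(\varepsilon)>0$ (Theorem 2). For distances in $\{1,2\}$ this amounts to estimating the size of a maximum matching within $\pm\varepsilon n$, which was achieved by Bhattacharya et al. [6]. The lower bound of Azarmehr et al. [3] for that case shows that $\delta$ must tend to 0 with $\varepsilon$. Beretta and Rubinstein [5] treated the bipartite problem with additive error $\varepsilon n$ times the diameter, which can be of order $n$ times larger than our error.

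**The traveling salesman problem.** Chen et al. [9] asked whether $o(n^2)$ queries can estimate $\mathrm{tsp}$ within a constant factor below 2. To our knowledge, this was known only for restricted metrics or with extra input; see Table 1. We obtain the factor $3/2+\varepsilon$ in every metric (Theorem 3). The odd vertices of the tree are too expensive to list, so it matters that Theorem 1 needs only a membership test for $T$.

*Table 1. Estimating $\mathrm{tsp}$ from distance queries. Here $\varepsilon>0$ is any constant and $\varepsilon_0>0$ is some small constant.*

| Metric | Factor | Queries | Reference |
|---|---|---|---|
| Arbitrary | $2+\varepsilon$ | $\tilde O(n)$ | Czumaj and Sohler [12] |
| Graphic | $2-\varepsilon_0$ | $\tilde O(n)$ | Chen et al. [9] |
| Graphic | $5/3+\varepsilon$ | $O(n^{2-\delta})$ | Behnezhad et al. [4] |
| Distances in $\{1,2\}$ | $3/2+\varepsilon$ | $\tilde O(n)$ | Behnezhad et al. [4] |
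| Unit spanning tree exists, or minimum spanning tree given | $2-\varepsilon_0$ | $\tilde O(n^{3/2})$ | Chen et al. [10] |
| Arbitrary | $3/2+\varepsilon$ | $O(n^{2-\delta})$ | This paper |

Several ingredients are borrowed. The random centers follow Thorup and Zwick [24], the portals follow Arora [1], and the random partition is that of Călinescu et al. [7]. Lemma 1 adapts a charging argument of Schul [22]. Nesting matching oracles for induced subgraphs is due to Bhattacharya et al. [6], and our version uses the sampled freezing process of Ghaffari et al. [15]. We pass from unweighted matchings to small weights by an auction (Assadi et al. [2], Lahn et al. [19]) and random bipartitions (Lotker et al. [20]). Related reductions appear in Gamlath et al. [13] and Chen [8]. The algorithm of [16] cannot serve at this step, because it needs exact maximum matchings.

## 2. Minimum cost perfect matching in a metric

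Fix $0<\varepsilon\le 1/4$, and put $b=\lceil 1/\varepsilon\rceil$ and $B=2^b$. Let $\Delta=n^\gamma$, where the constant $\gamma>0$ is chosen last. In $O(\varepsilon)$ and $O(\varepsilon n)$ the hidden constant is absolute. Other hidden constants may depend on $\varepsilon$, but not on $\gamma$. We assume that $n$ is large in terms of $\varepsilon$ and $\gamma$. For a multiset $H$ of edges, $d(H)$ is its total length.

By Czumaj and Sohler [12], $\tilde O(n)$ queries estimate $\mathrm{mst}$ within a factor of 2 with probability $0.99$. We rescale, and assume from now on that $n\le \mathrm{mst}\le 2n$.

**Definition 1.** The *row* of a point is the list of its $n$ distances. A function on $V$, which may depend on stored random choices, is *local* if, after a preprocessing that reads $\tilde O(n/\Delta)$ rows, its value at any point can be computed by reading $\Delta^{O(1)}$ rows. A set is local if its indicator is. A matching is local if the matched edge at each vertex is.

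Locality is preserved under a constant number of nested constructions. The row bounds need hold only with high probability. We abort if one fails, and condition on such events throughout.

We use the following theorem of Ghaffari [14]. In a graph with $N$ vertices and maximum degree $D$, a randomized algorithm answers membership queries to one fixed maximal independent set with $D^{O(1)}\log N$ adjacency probes per query, with high probability. Thus a graph with degrees $\Delta^{O(1)}$ and local adjacency lists has a local maximal independent set. By passing to the line graph, it also has a local maximal matching.

**Definition 2.** For $\emptyset\ne Y\subseteq V$ and $T\subseteq V$, let $J_Y(T)$ be the minimum length of a multiset of edges whose odd vertices outside $Y$ are exactly $T\setminus Y$.

By shortcutting, $J_Y(T)$ is the minimum cost of a matching on $T$ in which each unmatched $v$ pays $d(v,Y)$. We have $J_Y(T)\le\mathrm{mst}$, and $J_Y$ is subadditive on disjoint sets. Adding $v$ to $T$ or removing it changes $J_Y(T)$ by at most $d(v,Y)$.

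**Centers and regions.** Let $Z$ and $Z'$ be independent samples, each containing every point independently with probability $4\ln n/\Delta$. Both have size $\tilde O(n/\Delta)$. A fixed set of $\Delta$ points misses a given sample with probability at most $n^{-4}$. We call the points of $Z$ *centers* and read their rows.

Order all pairs of points by distance, breaking ties by index. Let $c(v)$ be the center nearest to $v$ in this order, and put $s(v)=d(v,Z)$. Let $N(v)$ be the set of points $u$ such that $vu$ precedes $v\,c(v)$. With high probability,
$$\{u: d(u,v)<s(v)\}\subseteq N(v)\quad\text{and}\quad |N(v)|\le\Delta\qquad\text{for all }v. \tag{1}$$

Let $\tau=2^{\theta}\sqrt\Delta$, with $\theta$ uniform in $[0,b)$. The points of $I=\{v:s(v)\le\tau\}$ are *inner*, and those of $O=V\setminus I$ are *outer*. For $0<x\le y$, the probability that $\tau$ lies between $x$ and $y$ is at most $\log_2(y/x)/b$. We will use that
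$$2x\cdot\log_2(y/x)/b\;\le\;3\varepsilon(y-x). \tag{2}$$

Join two centers if their distance is at most $3\tau/\varepsilon$, and let $K$ be a spanning forest of this graph. Then $d(K)\le 3\tau|Z|/\varepsilon=o(n)$. A *region* consists of the inner points $v$ whose centers $c(v)$ lie in one component of $K$. Inner points at distance at most $\tau/\varepsilon$ share a region.

In particular, for $T\subseteq I$ some optimal solution for $J_Z(T)$ has every edge inside a region, because it matches only pairs at distance at most $2\tau$. Also, a set of centers that meets every region evenly is the set of odd vertices of a subforest of $K$.

**Proposition 1.** *Let $H$ be a fixed multiset of edges. Its edges can be replaced by walks with the same ends so that the result is $H_{\rm in}\cup H_{\rm out}$, where every edge of $H_{\rm in}$ lies inside a region and every edge of $H_{\rm out}$ has both ends in $O\cup Z$. The expected total length is at most $(1+7\varepsilon)d(H)$.*

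*Proof.* If $u\in I$ and $v\in O$, replace $uv$ by $u\,c(u)\in H_{\rm in}$ and $c(u)v\in H_{\rm out}$. This adds at most $2s(u)$. By (2), the expected addition is at most $3\varepsilon d(u,v)$.

If $u,v\in I$ and $d(u,v)>\tau/\varepsilon$, replace $uv$ by $u\,c(u),\,v\,c(v)\in H_{\rm in}$ and $c(u)c(v)\in H_{\rm out}$. This adds at most $4\tau\le4\varepsilon d(u,v)$. The remaining edges within $I$ go to $H_{\rm in}$, and those within $O$ go to $H_{\rm out}$. ∎

**Proposition 2.** *With $O(n^2/\sqrt\Delta+n\Delta)$ further queries we can compute a metric $\tilde d$ on $O\cup Z$ such that $d\le\tilde d\le(1+4\varepsilon)d$.*

*Proof.* Greedily choose a maximal set of points at mutual distance at least $\varepsilon\sqrt\Delta$, reading their rows. Since $\mathrm{mst}\le 2n$, the set has $O(n/\sqrt\Delta)$ points.

For $u,v\in O$, let $x$ be the chosen point nearest to $u$. The number $e=d(u,x)+d(x,v)$ exceeds $d(u,v)$ by at most $2\varepsilon\sqrt\Delta$. If $e\ge\sqrt\Delta$, it is accurate enough. Otherwise $d(u,v)<s(u)$, and we query the pair. By (1) there are at most $n\Delta$ such pairs. Finally, take the shortest path closure of these values and the known distances from centers. ∎

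### 2.1. The decomposition

It remains to handle $J_Z(T)$ for a local set $T\subseteq I$. We first fix some constants. For $\beta>0$ put
$$a=\lceil\log_2(8/\beta)\rceil,\qquad m=\lceil 4(1+a/\varepsilon)/\beta\rceil .$$
Choose $\beta$ so small that $\beta B\le 1/32$ and $\beta B(1+\ln m)\le\varepsilon$. Put $\eta=\varepsilon\beta B/(3m)$.

**Definition 3.** A *gadget* is a finite graph $\Gamma$ with edge weights in $[0,2B]$ and an ordered list of $p<m$ boundary vertices. Its *profile* assigns to each set $S$ of boundary vertices the number $\mathrm{mwm}(\Gamma)-\mathrm{mwm}(\Gamma-S)$.

However large a gadget is, its profile lies in the bounded set $[0,2Bm]^{2^p}$. Hence there is a finite list $\mathcal L$ of gadgets such that every profile is within $\eta$, in each coordinate, of the profile of a member with the same $p$. Profiles depend continuously on the weights, so we may take the weights in $\mathcal L$ to be rational. Choose $\kappa\le\eta$ such that all of them are integer multiples of $\kappa$, and put $W=\lceil 2B/\kappa\rceil$. The list and these numbers depend only on $\varepsilon$.

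**Definition 4.** A *typed graph* has a vertex set $X\subseteq V\times\{1,\dots,k\}$ for a constant $k$. The vertex $(v,i)$ is *hosted* at $v$. Each vertex has one of a constant number of *types*, and its type determines $i$. There are two kinds of edges.

- *Listed edges*: there are at most $k$ of these at each vertex.
- *Distance edges*: the presence and weight of an edge between $(u,i)$ and $(v,j)$ is a known function of their types and of which of a constant number of known intervals contains $d(u,v)$.

The graph is local if the vertices hosted at a point, their types, and their listed edges form a local function.

We now give the construction.

1. **Add centers.** Let $t$ range over the powers of two in $[\varepsilon,\tau]$.

   (a) Call $v\in I$ *$t$-crowded* if $t\le s(v)$ and there are $m$ points within distance $t/4$ of $v$ at mutual distance at least $\beta t$. Let $C_t$ be a maximal set of $t$-crowded points at mutual distance at least $t$.

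   (b) Form a digraph on the nodes $(z,t)$ with $z\in C_t$. A node is a *sink* if $s(z)\le3t$ or $z\in Z'$. Every other node $(z,t)$ has arcs to all nodes $(z',t')$ with $d(z,z')\le 3t$.

   (c) Let $Y$ consist of $Z$ and the points of all nodes that can reach a sink. Put $\sigma(v)=d(v,Y)$.

2. **Form bands.** Put $\rho_j=2^{\theta'}B^j$ for integers $j$, with $\theta'$ uniform in $[0,b)$. Let
$$U_j=\{v\in I:\ \sigma(v)\ge2\varepsilon,\ \rho_j\le\sigma(v)<\rho_{j+1}\}.$$
   Perform steps 3–5 for each of the $O(\log n)$ nonempty bands. We drop the index $j$, and put $r=\beta B\rho$ and $D=\rho/32$, so that $r\le D$.

3. **Form pieces.** Let $A$ be a maximal subset of $U$ with mutual distances at least $r$. Order $A$ randomly, and choose $R$ uniformly in $[D,2D]$. Each $v\in U$ joins the *piece* of the first $x\in A$ with $d(v,x)\le R$. The *portals* of the piece of $x$ are the points of $A$ within distance $3D$ of $x$.

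4. **Form a matching problem.** For $x\in A$, the graph $G_x$ has as vertices the points of $T$ in the piece of $x$, and two new copies $y^\circ,y^\bullet$ of each of its portals $y$. These points of $T$ and the copies $y^\circ$ form a clique, and each $y^\bullet$ is adjacent to $y^\circ$. Let $G$ be the disjoint union of the graphs $G_x$, together with *connecting edges* between all pairs of copies $y^\bullet$. An edge $uv$ has weight $\sigma(u)+\sigma(v)-d(u,v)$. Edges of nonpositive weight may be ignored.

5. **Make the weights small.** Regard $G_x$, with weights divided by $\rho$, as a gadget whose boundary consists of its copies $y^\bullet$. Replace it by a member $\Gamma_x\in\mathcal L$ with an $\eta$-close profile, and divide the weights of $\Gamma_x$ by $\kappa$. Put $\mu=\kappa\rho$, and give each connecting edge $uv$ the weight
$$\lfloor\sigma(u)/\mu\rfloor+\lfloor\sigma(v)/\mu\rfloor-\lceil d(u,v)/\mu\rceil .$$
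   Delete edges of nonpositive weight, and call the result $G'$. For $x\in A$ put
$$\varphi(x)=\sum_{u\in V(G_x)}\sigma(u)-\mathrm{mwm}(G_x)+\rho\,\mathrm{mwm}(\Gamma_x),$$
   where $\Gamma_x$ carries its original weights. Let $\varphi=0$ at points that lie in no set $A$.

Step 1 makes the rest possible. We show that it costs little, and that it leaves every point with a neighborhood of bounded complexity at the scale $\sigma(v)$. The pieces then have boundedly many portals, however complicated their interiors are.

For length arguments, embed $V$ isometrically in $\ell_\infty^n$ and draw a minimum spanning tree with straight segments. Let $\lambda(S)$ be the total length of the parts of these segments that lie in a set $S$.

**Lemma 1.** *We have $\sum_t t\,|C_t|\le\varepsilon\cdot\mathrm{mst}$.*

*Proof.* Split the scales into $a$ classes according to $\log_2t \bmod a$, and fix one class. We process its scales in increasing order and maintain a family of disjoint *active* sets. A set created at scale $t$ will have diameter less than $t$. So when scale $t$ begins, every active set has diameter less than $\beta t/8$.

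For $z\in C_t$, let $Q_{z,t}$ be the union of the ball of radius $t/3$ about $z$ and all active sets that meet this ball. We say that these sets are *absorbed* by $(z,t)$. The set $Q_{z,t}$ lies within distance $t/3+\beta t/8<t/2$ of $z$. Thus the new sets are disjoint and have diameter less than $t$. They replace the absorbed sets in the family.

Let $E_{z,t}$ be $Q_{z,t}$ minus the sets that it absorbed. Over the whole class, the sets $E_{z,t}$ are disjoint, and each created set is absorbed at most once.

Take the $m$ points that make $z$ crowded, and the balls of radius $\beta t/4$ about them. These balls lie in $Q_{z,t}$ and are at least $\beta t/2$ apart, so an absorbed set meets at most one of them. In each ball, the distance from its center takes every value in $[0,\beta t/4]$ on the tree. An absorbed set accounts for an interval of values no longer than its diameter. Therefore
$$\frac{m\beta t}{4}\le\lambda(E_{z,t})+\sum_{Q_{z',t'}\text{ absorbed by }(z,t)}t' .$$
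Summing over the class gives $(m\beta/4-1)\sum t|C_t|\le\mathrm{mst}$. There are $a$ classes, and $m\beta/4-1\ge a/\varepsilon$. ∎

**Lemma 2.** *The following statements hold.*

(i) *$J_Y(T)\le J_Z(T)\le J_Y(T)+O(\varepsilon n)$.*

(ii) *If $v\in I$ and $\sigma(v)\ge2\varepsilon$, then no $m$ points within distance $\sigma(v)/8$ of $v$ have mutual distances at least $\beta\sigma(v)$.*

(iii) *The sets $C_t$ can be chosen so that $\sigma$ is local.*

*Proof.* (i) For each non-sink node that can reach a sink, take the first arc of a route to a sink with fewest arcs. Join the point of each sink to its nearest center. These edges connect every point of $Y$ to $Z$. By Lemma 1, their length is at most $3\sum_tt|C_t|+\tau|Z'|=O(\varepsilon n)$. A subset of them corrects the parities on $Y\setminus Z$. This proves the second inequality, and the first follows from $Z\subseteq Y$.

(ii) Let $t$ be the power of two with $\sigma(v)/2<t\le\sigma(v)$. If the claim fails, then $v$ is $t$-crowded, so $d(v,z)<t$ for some $z\in C_t$. The point of $Y$ nearest to $v$ is then within $3t$ of $z$. Hence $(z,t)$ is a sink or has an arc to a node that can reach a sink. Thus $z\in Y$, which contradicts $d(v,z)<\sigma(v)$.

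(iii) By (1), crowdedness is local. Also, the graph that joins $t$-crowded points at distance less than $t$ has degrees at most $\Delta$. We take $C_t$ to be a local maximal independent set of this graph.

The arcs leaving a non-sink $(z,t)$ lead to points of $N(z)$, so we can search the digraph from any node. Apart from where it stops, this search is independent of $Z'$. With high probability, every such search therefore ends or meets a sink within its first $\Delta$ distinct points. So $Y$ is local. To find $\sigma(v)$, test the points of $N(v)$ for membership in $Y$. ∎

Since $r\ge\beta\sigma(v)$ on $U$, part (ii) gives the following fact.
$$\text{Fewer than } m \text{ points of } A \text{ lie within distance } 4D \text{ of any point of } U. \tag{3}$$
In particular, a piece has fewer than $m$ portals, and a point is a portal of fewer than $m$ pieces. Every point of a piece is within $r$ of one of its portals.

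**Lemma 3.** *For a band $U$, let $J'=\sum_{u\in V(G)}\sigma(u)-\mathrm{mwm}(G)$. Then $J'\ge J_Y(T\cap U)$ and $\mathbb E J'\le(1+128\varepsilon)J_Y(T\cap U)$.*

*Proof.* The number $J'$ is the minimum cost of a matching in $G$ when an edge $uv$ costs $d(u,v)$ and an unmatched vertex $u$ pays $\sigma(u)$. Copies of portals come in pairs. So such a matching yields a solution for $J_Y(T\cap U)$ of the same cost.

Conversely, take an optimal matching for $J_Y(T\cap U)$. Suppose that a matched pair $uv$ is separated by the pieces. Let $y$ and $z$ be portals of the respective pieces within distance $r$ of $u$ and $v$. Replace $uv$ by $uy^\circ$, $y^\bullet z^\bullet$, and $z^\circ v$. This adds at most $4r$.

Afterwards the two copies of each portal in a piece have equal degrees. While some copy has two edges, shortcut them, and discard any loop that arises. The new edge is in $G$, the cost does not increase, and parities are preserved. At the end, the two copies both have degree 1 or both have degree 0. In the second case, match them to each other at no cost.

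It remains to bound the probability of separation. Suppose that $d(u,v)\le D$. By (3), fewer than $m$ points of $A$ are within $2D$ of $\{u,v\}$. Sort them by their distance from $\{u,v\}$. For the pair to be separated, the first point in the random order that captures one of $u,v$ must capture only one. If this is the $i$-th point of the sorted list, then $R$ lies between its distances to $u$ and $v$, and it comes first in the random order among the first $i$ points. This has probability at most $d(u,v)/(iD)$.

So the pair is separated with probability at most $(1+\ln m)\,d(u,v)/D$. This bound is trivial when $d(u,v)>D$. Finally, $4r(1+\ln m)/D\le128\varepsilon$. ∎

We can now state the decomposition theorem. The set $T$ may depend on $Z$, $Z'$, and $\tau$. The expectation is over the choices in steps 2 and 3.

**Theorem 1.** *Let $T\subseteq I$ be local. Steps 1–5 give a local function $\varphi$ with $|\varphi|\le\Delta^{O(1)}$, numbers $\mu_j\le\tau$, and $O(\log n)$ local typed graphs $G'_j$ with weights in $\{1,\dots,W\}$. They satisfy $\sum_j\mu_j|V(G'_j)|=O(n)$ and*
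$$\mathbb E\,\Big|\,J_Z(T)-\sum_{v\in V}\varphi(v)+\sum_j\mu_j\,\mathrm{mwm}(G'_j)\Big|=O(\varepsilon n).$$

*Proof.* We first bound the sizes of the sets $A_j$. The open balls of radius $r_j/2$ about the points of $A_j$ are disjoint. Each contains tree length at least $r_j/2$, because the tree leaves it to reach $Y$. On these balls the distance to $Y$ lies in $(\rho_j/2,2\rho_{j+1})$, so a location lies in balls of at most two bands. Hence
$$\sum_j r_j|A_j|\le 4\,\mathrm{mst}\le 8n. \tag{4}$$

Host each copy $y^\bullet$ at $y$, and the other vertices of $\Gamma_x$ at $x$. By (3), each point of $A$ hosts a bounded number of vertices. So (4) gives $\sum_j\mu_j|V(G'_j)|=O(n)$. The gadget edges are listed edges. The connecting edges are distance edges once the type of $y^\bullet$ records $\lfloor\sigma(y)/\mu\rfloor$.

The bands are local by Lemma 2(iii). Steps 3–5 look only within distance $4D<s(v)$ of points $v\in U$, where (1) applies. So we can take $A$ to be a local maximal independent set. Then the pieces, the graphs $G_x$, the function $\varphi$, and $G'$ are all local. A piece has at most $\Delta$ points and $\sigma\le\tau$ on $I$, which gives the bound on $\varphi$.

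We now add up the errors. Passing from $J_Z$ to $J_Y$ costs $O(\varepsilon n)$ by Lemma 2(i). Removing the points with $\sigma(v)<2\varepsilon$ from $T$ costs at most $2\varepsilon n$.

Take an optimal matching of the remaining points, and unmatch each pair $uv$ whose ends lie in different bands. If $\sigma(u)\le\sigma(v)$, this adds at most $2\sigma(u)$. By (2), the expected addition is at most $3\varepsilon d(u,v)$. Together with subadditivity, this shows that $\sum_jJ_Y(T\cap U_j)$ has expected error $O(\varepsilon n)$. By Lemma 3, so does $\sum_jJ'_j$.

Finally, let $h_x$ be the profile of $G_x$ with weights divided by $\rho$. For a matching $M$ of connecting edges, let $w(M)$ be its weight and let $S_x(M)$ be the set of boundary vertices of $G_x$ that it covers. Then
$$\mathrm{mwm}(G)=\sum_{x\in A}\mathrm{mwm}(G_x)+\max_M\Big(w(M)-\rho\sum_{x\in A}h_x(S_x(M))\Big).$$
The corresponding identity holds for $\mu\,\mathrm{mwm}(G')$. Step 5 changes each profile by at most $\eta$. It changes the weight of each of the at most $m|A|/2$ edges of $M$ by at most $3\mu\le3\eta\rho$. Therefore
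$$\Big|J'-\sum_{x\in A}\varphi(x)+\mu\,\mathrm{mwm}(G')\Big|\le 3m\eta\rho|A|=\varepsilon r|A| .$$
By (4), these errors sum to at most $8\varepsilon n$. ∎

### 2.2. Consequences of the decomposition: estimating the cost

The graphs $G'_j$ may be dense, and learning the type of a vertex takes many rows. We show that they nevertheless have nearly optimal local matchings. We begin with the unweighted case.

**Lemma 4.** *Let $P,Q\subseteq V$ be local sets. Consider the bipartite graph between a copy of $P$ and a copy of $Q$ whose edges are the pairs with distance in a given interval. If its maximum matching has size $\nu$, then with high probability we can construct a local matching of size at least $\nu/130-O(n/\Delta)$.*

*Proof.* Let $q=\Delta^{O(1)}$, with $q\ge1$, bound the number of rows read by a membership test. Put $h=\lfloor\log_2(n/(q\Delta))\rfloor$ and $\Lambda=n/2^h$. Extend the graph to full left and right copies of $V$, using the same interval. We call the vertices in $P$ on the left and in $Q$ on the right *members*.

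We assign a level $\ell(v)$ to every vertex, member or not. In round $i=0,\dots,h$, the load of a vertex $v$ that is not yet frozen is
$$L_i(v)=\sum_{u\text{ a member adjacent to }v}2^{\min(i,\ell(u))}/n ,$$
where the exponent is $i$ if $u$ was not frozen in an earlier round. Sample each point afresh with probability $C\ln n/(q\Delta)$, for a large constant $C$. Test the sampled points for membership and read their rows. This gives an unbiased estimate of every load.

Freeze $v$, setting $\ell(v)=i$, if its estimate is at least 1. Vertices that are never frozen get level $h$. Altogether we read $\tilde O(n/\Delta)$ rows, and all levels are then known.

Each term of an estimate is at most $1/(C\ln n)$. By Chernoff bounds, with high probability a vertex is never frozen at load at most $1/2$, and is always frozen at load at least 2. Loads start at no more than 1 and at most double in each round. Hence $L_{\ell(v)}(v)\le4$ for all $v$, and $L_{\ell(v)}(v)>1/2$ for frozen $v$.

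Keep each edge $uv$ independently with probability $2^{\min(\ell(u),\ell(v))-h}$. The expected number of kept edges from $v$ to members is $\Lambda L_{\ell(v)}(v)$. With high probability, the actual number is at most $8\Lambda$ for all $v$, and at least $\Lambda/4$ for frozen $v$.

Let $H$ be the graph of kept edges between members, and let $f$ be the number of frozen members. All edges between unfrozen vertices are kept, so $H$ has a matching of size at least $\nu-f$. Also, $H$ is bipartite, with at least $f\Lambda/8$ edges and degrees at most $8\Lambda$. So it has a matching of size at least $f/64$. One of these two sizes is at least $\nu/65$.

A member can list its kept edges from its own row. Counting from the other end, the members on one side have at most $8\Lambda n$ kept edges in total. Discard the at most $16n/\Delta$ members that have more than $\Lambda\Delta$ kept edges. The rest of $H$ has local adjacency lists, since we can afford to test the other end of every kept edge. A local maximal matching in it has the required size. ∎

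**Lemma 5.** *Let $\zeta>0$ be a constant. Consider a local typed graph on $X$ that is bipartite, with sides determined by the types. With high probability we can construct a local matching such that the edges between unmatched vertices have a vertex cover of size at most $\zeta|X|+O(n/\Delta)$.*

*Proof.* Begin with a local maximal matching of the listed edges. Then take in turn each class of distance edges, given by a left type, a right type, and an interval. Apply Lemma 4 to its unmatched vertices $R$ times, adding the matching found each time.

Suppose that the edges of the class between unmatched vertices still contain a matching of size $\nu$. Then each repetition found at least $\nu/130-O(n/\Delta)$ edges, so $\nu\le130|X|/R+O(n/\Delta)$. By König's theorem, these edges have a vertex cover of at most this size. The number of classes is constant, so a large constant $R$ suffices. ∎

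**Lemma 6.** *Let $\zeta>0$ be a constant, and let $G'$ be a local typed graph on $X$ with weights in $\{1,\dots,W\}$. We can construct a local matching $M$ such that*
$$\mathbb E\,[\mathrm{mwm}(G')-w(M)]\le\zeta|X|+O(n/\Delta).$$

*Proof.* Assume first that $G'$ is bipartite, with sides determined by the types. Fix a large integer $L$. Start with $M=\emptyset$, with $y_u=LW$ on the left, and with $y_v=0$ on the right. A *bidder* is an unmatched left vertex $u$ with $y_u>0$. Repeat the following round $R$ times.

1. Apply Lemma 5, with a constant $\zeta'$, to the edges $uv$ such that $u$ is a bidder and $y_u+y_v=Lw(uv)$. Let $M'$ be the matching found.
2. For each $uv\in M'$, put $uv$ in $M$ in place of any edge at $v$, and increase $y_v$ by 1.
3. Decrease $y_u$ by 1 for every bidder of this round that $M'$ leaves unmatched.

All values stay in $\{0,\dots,LW\}$. We record them in the types, along with which vertices are bidders. So each round works with a local typed graph.

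Every edge of $M$ satisfies $y_u+y_v=Lw(uv)+1$, and every unmatched right vertex has value 0. Let $S$ be the union of the vertex covers supplied by Lemma 5. Every edge that avoids $S$ satisfies $y_u+y_v\ge Lw(uv)$ throughout. Indeed, if such an edge is tight in a round in which $y_u$ decreases, then $M'$ covers $v$, and $y_v$ increases.

The number of bidders never increases, and each bidder causes one change of value in each round. There are at most $LW|X|$ changes in all. So at most $LW|X|/R$ bidders remain at the end. Summing the values over an optimal matching gives
$$\mathrm{mwm}(G')\le \frac1L\sum_{u\in X}y_u+W|S|\le w(M)+\frac{|X|}{L}+\frac{LW^2|X|}{R}+W|S| .$$
Choosing $L$, then $R$, then $\zeta'$ proves the bipartite case.

For a general graph, start from $M=\emptyset$ and repeat the following. Put the two ends of each edge of $M$ on opposite sides at random. Give each unmatched vertex a random side, with all choices independent. Then replace $M$ by the result of the bipartite case, with a constant $\zeta''$, on the crossing edges.

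To analyze one repetition, fix an integer $\ell$. By deleting at most $|X|/\ell$ edges from an optimal matching, we obtain a matching $M^*$ such that every component of $M\triangle M^*$ has at most $4\ell$ vertices. Each component is an alternating path or an even cycle. So all of its edges cross with probability at least $\pi=2^{-4\ell}$.

Switch $M$ along the crossing components that have positive gain. This shows that the expected bipartite optimum is at least $w(M)+\pi(w(M^*)-w(M))$. Hence the expected deficit $g_i$ after $i$ repetitions satisfies
$$g_{i+1}\le(1-\pi)g_i+\pi W|X|/\ell+\zeta''|X|+O(n/\Delta),\qquad g_0\le W|X| .$$
Choose $\ell\ge3W/\zeta$ and $\zeta''=\pi\zeta/3$. A constant number of repetitions now gives the claim. ∎

**Proposition 3.** *If $\gamma$ is small enough, then for a local set $T\subseteq I$ we can estimate $J_Z(T)$ within $O(\varepsilon n)$, with probability at least $0.9$, by reading $\tilde O(n/\Delta)$ rows.*

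*Proof.* Apply Lemma 6 to each graph of Theorem 1, obtaining matchings $M_j$. Using $w(M_j)$ in place of $\mathrm{mwm}(G'_j)$ adds an expected error of
$$\zeta\cdot O(n)+O(\tau n\log n/\Delta),$$
which is at most $\varepsilon n$ for a small constant $\zeta$.

Assign half of the weight of each matched edge to the host of each end. Then $\sum_v\varphi(v)-\sum_j\mu_jw(M_j)$ is the sum over $V$ of a local function bounded by $\Delta^{O(1)}$. By Hoeffding's inequality, $\Delta^{O(1)}$ random evaluations determine this sum within $\varepsilon n$ with high probability. Markov's inequality handles the expected errors.

The evaluations read $\Delta^{C}$ rows, for a constant $C$ that does not depend on $\gamma$. This is because the number of nested constructions does not depend on $\gamma$. We take $C$ large enough that $\Delta^C$ also bounds every value of $q$ in Lemma 4, and choose $\gamma\le1/(C+2)$. ∎

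**Theorem 2.** *For every $\varepsilon>0$ there are a $\delta>0$ and a randomized algorithm with the following property. Given query access to a metric on $n$ points and a set $T$ of even size, it makes $O(n^{2-\delta})$ queries. With probability at least $2/3$, it returns a number within $\varepsilon\cdot\mathrm{mst}$ of $\mathrm{pm}(T)$.*

*Proof.* Let $T'$ consist of $T\cap O$ and one center from each region that contains an odd number of points of $T$.

Combine an optimal perfect matching of $T'$ with an optimal solution for $J_Z(T\cap I)$ that stays inside regions. The set of odd vertices of the union differs from $T$ only at centers, and at an even number of them in each region. A subforest of $K$ removes this difference. After shortcutting, we get
$$\mathrm{pm}(T)\le \mathrm{pm}(T')+J_Z(T\cap I)+d(K).$$

Conversely, apply Proposition 1 to an optimal perfect matching $H$ of $T$. Then $J_Z(T\cap I)\le d(H_{\rm in})$. The same parity count gives $\mathrm{pm}(T')\le d(H_{\rm out})+d(K)$. Since $d(H)\le\mathrm{mst}$, the number $\mathrm{pm}(T')+J_Z(T\cap I)$ is within $O(\varepsilon n)$ of $\mathrm{pm}(T)$ with probability at least $0.9$.

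Proposition 2 gives the first term within $O(\varepsilon n)$, and Proposition 3 gives the second. The total number of queries is $\tilde O(n^2/\sqrt\Delta)$, so we may take $\delta=\gamma/3$. Rescaling $\varepsilon$ completes the proof. ∎

## 3. Estimating the length of a shortest tour

We keep the notation of Section 2. The plan is to solve the problem on $O\cup Z$ explicitly, and to run the construction of Christofides implicitly on the inner points.

Call the points of $Z\cup(Z'\cap I)$ *roots*. Take the minimum spanning tree, under our order on pairs, of the complete graph on $I$ with the roots identified. Add the edge $z\,c(z)$ for each root $z\notin Z$. Call the resulting forest $F$, and orient it toward $Z$.

Every edge of $F$ has length at most $\tau$, since edges of that length already connect all inner points to $Z$. The length of $F$ exceeds that of a cheapest forest on $I$ connecting every point to $Z$ by at most $\tau|Z'|=o(n)$. Let $T_F$ be the set of odd vertices of $F$.

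**Lemma 7.** *The parent of a point in $F$ is a local function. There is a local set $T\subseteq I$ such that $|J_Z(T)-J_Z(T_F)|=o(n)$.*

*Proof.* To find the parent of a nonroot $v$, run Prim's algorithm in $I$ from $v$ until it reaches a root. The edges that it chooses belong to $F$ and contain the path from $v$ to that root. The order in which points are added is independent of $Z'$. So with high probability every such run stops within $\Delta$ steps.

Suppose that $uv\in F$ joins two nonroots. Consider the cycle formed by $uv$, $u\,c(u)$, and $v\,c(v)$ after the roots are identified. The edge $uv$ cannot be last on this cycle in our order. Hence $u\in N(v)$ or $v\in N(u)$. Call any pair with this property a *candidate*.

By (1), there are at most $n\Delta$ candidates. A point can list its candidates from its own row and the rows of $Z$. Call a point *exceptional* if it is a root or lies in more than $\Delta^2$ candidates. There are $\tilde O(n/\Delta)$ exceptional points.

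For any other inner point, we find its degree in $F$ by computing the parents of all its candidate neighbors. So the set $T$ of nonexceptional points of $T_F$ is local. Finally, $|J_Z(T)-J_Z(T_F)|\le\tau\cdot\tilde O(n/\Delta)=o(n)$. ∎

**Lemma 8.** *Let $\mathrm{tsp}'$ be the length of a shortest tour of $O\cup Z$. Then*
$$\mathrm{tsp}\le \mathrm{tsp}'+d(F)+J_Z(T_F)+o(n).$$
*Moreover, with probability at least $0.9$,*
$$\tfrac32\,\mathrm{tsp}'+d(F)+J_Z(T_F)\le\big(\tfrac32+O(\varepsilon)\big)\,\mathrm{tsp}.$$

*Proof.* Add to $F$ an optimal solution for $J_Z(T_F)$ that stays inside regions. All edges of the union lie inside regions, and only centers can have odd degree. So a subforest of $K$ makes all degrees even. Adding a shortest tour of $O\cup Z$ gives a connected Eulerian multigraph on $V$. This proves the first inequality.

For the second, apply Proposition 1 to a shortest tour $H$ of $V$. With probability at least $0.9$,
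$$d(H_{\rm in})+d(H_{\rm out})\le(1+70\varepsilon)\,\mathrm{tsp}.$$

Contracting each region turns $H_{\rm out}$ into a closed walk through all regions and all outer points. Adding $K$ makes $H_{\rm out}$ connected on $O\cup Z$, and a further subforest of $K$ makes it Eulerian. Hence $\mathrm{tsp}'\le d(H_{\rm out})+2d(K)$.

Identifying all centers turns $H_{\rm in}$ into a closed walk through all inner points. Hence $d(F)\le d(H_{\rm in})+o(n)$. On this walk, mark one visit to each point of $T_F\setminus Z$. If their number is odd, also mark one visit to the identified center. The arcs between consecutive marks, taken alternately, give two solutions for $J_Z(T_F)$. Thus $J_Z(T_F)\le d(H_{\rm in})/2$.

Adding the three bounds and using $\mathrm{tsp}\ge\mathrm{mst}\ge n$ completes the proof. ∎

**Theorem 3.** *For every $\varepsilon>0$ there are a $\delta>0$ and a randomized algorithm with the following property. Given query access to an arbitrary metric on $n$ points, it makes $O(n^{2-\delta})$ queries. With probability at least $2/3$, it returns a number between $\mathrm{tsp}$ and $(3/2+\varepsilon)\,\mathrm{tsp}$.*

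*Proof.* The algorithm is as follows.

1. Run the algorithm of Christofides on the metric of Proposition 2. The result lies between $\mathrm{tsp}'$ and $\frac32(1+4\varepsilon)\,\mathrm{tsp}'$.
2. Estimate $d(F)$ within $\varepsilon n$ by sampling $\Delta^{O(1)}$ points and computing their parent edges.
3. Estimate $J_Z(T_F)$ within $O(\varepsilon n)$ by Lemma 7 and Proposition 3.
4. Return the sum of the three numbers plus $C\varepsilon n$, for a large absolute constant $C$.

By Lemma 8, the output lies between $\mathrm{tsp}$ and $(\frac32+O(\varepsilon))\,\mathrm{tsp}$. The failure probabilities sum to less than $1/3$. The number of queries is $\tilde O(n^2/\sqrt\Delta)$, as in Theorem 2. Rescaling $\varepsilon$ gives the statement. ∎

## 4. Conclusions and open problems

We showed that metric perfect matching decomposes, up to an error of $\varepsilon\cdot\mathrm{mst}$, into an explicit part, local terms, and maximum weight matching problems with bounded integer weights. This gave estimates of the matching cost and of the optimal tour length from $O(n^{2-\delta})$ distances.

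The results have two limitations. First, we bound queries and do not claim a subquadratic running time. Second, the list $\mathcal L$ comes from a compactness argument, so we give no explicit bound on $\delta$. It would be interesting to remove either limitation. For Theorem 2, some dependence of $\delta$ on $\varepsilon$ is unavoidable. For tours, it remains open whether a factor below 2 can be achieved with $\tilde O(n)$ queries.
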